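\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\hZ}{\hat{\mathcal{Z}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bpi}{\bar\pi}
\newcommand{\pda}{\pi^{\mathrm{da}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\newP}[1]{\medskip\noindent\textbf{#1:}}

\title{Collective Filtering as the Fast-Switching Limit of Data Association}
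\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Collective inference, data association, feedback particle filter.}

\begin{document}

\begin{abstract}
This paper identifies the limit of a continuous-time data association problem as the labels of the observations are lost. There are $M$ i.i.d.\ agents, observed in unit white noise through a bounded scalar sensor. The labels are shuffled, independently of the agents, by random pairwise exchanges or by complete reshuffles. If labels are forgotten at rate $\lambda$, the posterior given all $M$ channels on $[0,t]$ is shown to be within $C\sqrt{t/\lambda}$, in expected total variation, of the posterior given their average. The constant depends on the sensor bound and not on $M$. The corresponding bound for the empirical distribution is sharp for reshuffles on a time grid.

The limit differs in general from the collective filter of Kim, Taghvaei, Chen and Mehta by a two-agent term in the gain. It is represented, for every $M$, through a complex-valued equation for a single agent. For diffusions with smooth bounded coefficients, every admissible solution of a feedback particle filter with the corrected gain is exact for this posterior. Exact solutions are constructed for smooth models on the torus with a positive prior density, and for linear-Gaussian models with a nondegenerate prior. In a scalar Gaussian example the correction divides the long-time mean-square error by $M^2/(2M-1)$.
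\end{abstract}

\maketitle

\section{Introduction}

In multiple target tracking, and in inference from anonymized population data, the observer does not know which agent produced which measurement. The Bayesian solution averages over the $M!$ possible associations. Practical algorithms approximate this average; see~\cite{BDH} for probabilistic data association and~\cite{YM} for a version based on the feedback particle filter (FPF) of~\cite{YMM}. Collective inference~\cite{SD,SHZKC,SC} avoids the associations and estimates the empirical distribution of the agents from aggregate data.

Kim, Taghvaei, Chen and Mehta~\cite{KTCM} proposed to regard the second problem as the large-$M$ limit of the first. Starting from a one-step Kullback--Leibler projection, they obtained a continuous-time collective filter driven by the average $\hat Z$ of the observations \cite[Prop.~2]{KTCM}, and an FPF that reproduces it \cite[Prop.~4]{KTCM}. For $M=1$ this is the Bayes filter. For $M\ge2$, their exactness result relates the particles to the collective equation. It does not relate that equation to the posterior of the data association problem.

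The purpose of this paper is to obtain a collective filter and an FPF for which this second link is proved, at every $M$. For i.i.d.\ agents and a bounded sensor, the results are as follows.
\begin{enumerate}
\item When labels are mixed by pairwise exchanges and complete reshuffles, $\hat Z$ is approximately sufficient, with an error bound that does not depend on $M$ (Theorem~\ref{thm:limit}). The small parameter is the memory of the labels. A matching lower bound for reshuffles on a grid shows that a large $M$ cannot take its place (Proposition~\ref{prop:lower}).
\item The gain of the limit filter has a term that is absent in~\cite{KTCM}. The filter can still be computed on the state space of one agent (Proposition~\ref{prop:exact}).
\item With this term added to the Poisson equation, admissible solutions of the FPF for smooth diffusions are exact for the posterior given $\hat Z$ (Proposition~\ref{prop:fpf}). The linear-Gaussian case is solved explicitly (Propositions~\ref{prop:LG} and~\ref{prop:LGfpf}).
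\end{enumerate}

The closest precedent for the first result is the work of Han and Niles-Weed~\cite{HNW}, sharpened in~\cite{LH}. They show that noisy observations shuffled \emph{once} are close to i.i.d., with bounds free of the sample size. The first step of our proof is a counterpart for a permutation that moves while it is being observed. It uses the relative entropy method of Yau~\cite{Yau} and reduces the problem to a covariance between two channels. The representation in the second result uses the Hubbard--Stratonovich identity~\cite{Hub}, in the way it is used for many-boson dynamics in~\cite{CCD}; see~\cite{JKY} for signed mixtures of product laws. Kalman filters for population distributions appear in~\cite{CBM,BCSS}.

The model is stated in Section~\ref{sec:problem}. Section~\ref{sec:bayes} contains the limit theorem and the filter equations, and Section~\ref{sec:fpf} the FPF. A closed-form comparison with~\cite{KTCM} is given in Section~\ref{sec:example}. The proofs are collected in the Appendix.

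\section{Problem formulation}\label{sec:problem}

\subsection{Dynamic model}

\begin{enumerate}
\item The agents $X^1,\dots,X^M$ are independent copies of a c\`adl\`ag Markov process $X$ on a Polish space. Its generator is $\clA$ and its law at time $t$ is $p_t$. The collection of all the paths is denoted $\bX$, and $\mu_t=\frac1M\sum_j\delta_{X^j_t}$.

\item Channel $i$ reports on agent $\sigma_t(i)$, where $\sigma_t$ is a permutation of $\{1,\dots,M\}$:
\begin{equation}\label{eq:obs}
\ud Z^i_t=h\big(X_t^{\sigma_t(i)}\big)\ud t+\ud W^i_t .
\end{equation}
The function $h$ is real and measurable, and the $W^i$ are independent standard Wiener processes. The processes $\bX$, $W$ and $\sigma$ are independent. A noise level $\sigma_w\ne1$ is handled by dividing $h$ and $Z$ by $\sigma_w$.

\item The initial association $\sigma_0$ is uniform. In the \emph{exchange chain}, each pair of channels swaps its agents at rate $1/M$. The association is this chain run on an independent clock $\Lambda$: during $(s,v]$ the chain advances by $\Lambda(s,v]$ units of time. The random measure $\Lambda$ is the sum of a locally finite measure and locally finitely many atoms of infinite mass. At an infinite atom the permutation is drawn afresh, uniformly.
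\end{enumerate}

A channel carries the same agent at times $s<v$ with probability $\frac1M+(1-\frac1M)\E e^{-\Lambda(s,v]}$. The memory of the labels is therefore measured by
\[
\Theta_t:=2\int_0^t\!\!\int_0^v\E\, e^{-\Lambda(s,v]}\ud s\ud v .
\]
Three examples are the following.
\begin{enumerate}
\item[(a)] Pairwise exchanges, $\Lambda(\mathrm dt)=\lambda\ud t$. Then $\Theta_t\le2t/\lambda$.
\item[(b)] Complete reshuffles at the points of a Poisson process of rate $\lambda$. This is the Markov chain with equal rates between all associations, cf.~\cite{YM}. Again $\Theta_t\le2t/\lambda$.
\item[(c)] Complete reshuffles at the times $\Delta,2\Delta,\dots$. Then $\Theta_t\le t\Delta$, with equality if $t/\Delta$ is an integer.
\end{enumerate}
Finite atoms of $\Lambda$ describe partial reshuffles.

\subsection{Filtering with data association}

Let $\clZ_t$ be generated by all the channels up to time $t$. The Bayes estimate of the empirical distribution is
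\[
\pda_t(f):=\E\big[\mu_t(f)\mid\clZ_t\big].
\]
The estimate $p_t(f)$, which ignores the data, already has mean-square error $\Var f(X_t)/M$. An approximation of $\pda_t$ is thus informative only if its error is small compared with $M^{-1/2}$.

\subsection{Collective filtering}

The average $\hat Z=\frac1M\sum_iZ^i$ does not involve the association:
\[
\ud\hat Z_t=\mu_t(h)\ud t+M^{-1/2}\ud\hat W_t,
\]
where $\hat W$ is a standard Wiener process. Let $\hZ_t$ be the filtration of $\hat Z$. The \emph{exact collective filter} is
\[
\pi_t(f):=\E\big[\mu_t(f)\mid\hZ_t\big]=\E\big[f(X^1_t)\mid\hZ_t\big].
\]

The filter of~\cite{KTCM} is denoted $\pi^\circ_t$. Its equation involves two second-moment statistics $\hat V_t$ and $V_t$. Read as rates of quadratic variation, they equal $1/M$ and $1-1/M$ under~\eqref{eq:obs}. The term proportional to $V_t+\hat V_t-1$ in \cite[Prop.~2]{KTCM} then vanishes, leaving
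\begin{equation}\label{eq:old}
\ud\pi^\circ_t=\clA^\dagger\pi^\circ_t\ud t+\pi_t^\circ\,\big(h-\pi^\circ_t(h)\big)\big(\ud\hat Z_t-\pi_t^\circ(h)\ud t\big).
\end{equation}

\section{Exact collective filtering}\label{sec:bayes}

\subsection{Limit of the data association problem}

The main result is stated first. It is proved in Appendices~\ref{ap:channel}--\ref{ap:limit}.

\begin{theorem}\label{thm:limit}
Consider the model of Section~\ref{sec:problem} with $|h|\le b$, and put $\kappa=b^2\sqrt{\Theta_t}$. There is a universal constant $C$ such that, for all $M\ge1$ and $t\ge0$,
\begin{equation}\label{eq:tv}
\E\,\big\|\sP(\bX\in\cdot\mid\clZ_t)-\sP(\bX\in\cdot\mid\hZ_t)\big\|_{\mathrm{TV}}\le C\kappa ,
\end{equation}
and, for all $f\in L^2(p_t)$,
\begin{equation}\label{eq:main}
\E\big|\pda_t(f)-\pi_t(f)\big|\le C\kappa\,\big(\E|\mu_t(f)-\pi_t(f)|^2\big)^{1/2}\le C\kappa\sqrt{\frac{\Var f(X_t)}{M}} .
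\end{equation}
\end{theorem}

\begin{remark}
In examples (a) and (b), $\kappa\le b^2\sqrt{2t/\lambda}$. For large $\lambda$ the loss from discarding everything except $\hat Z$ is a small fraction of the estimation error itself. No relation between $\lambda$ and $M$ is needed, and no mixing or regularity of $X$.
\end{remark}

The order in~\eqref{eq:main} cannot be improved over this class of models. The proof of the next statement is in Appendix~\ref{ap:lower}.

\begin{proposition}\label{prop:lower}
Let the agents be constant in time and uniform on $\{-1,0,1\}$, with $h(x)=x$ and $f(x)=x^2$. Take example~(c), with $t/\Delta$ a positive integer. There is a universal $c>0$ such that
\[
\liminf_{M\to\infty}\ \inf_G\ \sqrt M\;\E\big|\pda_t(f)-G\big|\ge c\min\big(1,\sqrt{\Theta_t}\big),
\]
where the infimum is over all $\hZ_t$-measurable $G$.
\end{proposition}

The same limit holds for unbounded sensors and for other association chains, but the bounds obtained are no longer uniform in $M$. The proof is in Appendix~\ref{ap:ext}.

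\begin{proposition}\label{prop:ext}
The bounds~\eqref{eq:tv} and~\eqref{eq:main} also hold in the following cases.
\begin{enumerate}
\item[(i)] The sensor satisfies only $\int_0^t\E h(X_s)^2\ud s<\infty$, the level $b>0$ is arbitrary, and
\[
\kappa=b^2\sqrt{\Theta_t}+\Big(M\int_0^t\E\big(|h(X_s)|-b\big)_+^2\ud s\Big)^{1/2}.
\]
For a linear-Gaussian model one may take $\kappa=C'\sqrt{\Theta_t}\log(e+M/\Theta_t)$, with $C'$ depending on the single-agent model and on $t>0$.
\item[(ii)] The sensor is bounded, $\sigma_t=\varsigma_{\lambda t}$ for an irreducible stationary Markov chain $\varsigma$ on the permutations with uniform law, and $\kappa=C'\sqrt{t/\lambda}$. Here $C'$ depends on $M$, on $\sup|h|$ and on the chain.
\end{enumerate}
\end{proposition}

\subsection{Filter equations}

The agents are independent a priori, but conditioning on $\hat Z$ couples them. The coupling enters through the signed measure
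\[
c_t(f):=\Cov\big(f(X^1_t),h(X^2_t)\mid\hZ_t\big),
\]
with $c_t:=0$ when $M=1$.

To compute it, put $h_t=h-p_t(h)$ and $\xi_t=\sqrt M\big(\hat Z_t-\int_0^tp_s(h)\ud s\big)$. Take a Wiener process $U$ and a copy $X$ of an agent, independent of each other and of the model. Write $\E^U$ and $\E^X$ for the averages over them, and define
\[
\rho_t(f):=\E^X\Big[f(X_t)\exp\Big(M^{-1/2}\int_0^th_s(X_s)\,(\ud\xi_s+\im\ud U_s)\Big)\Big].
\]
The proof of the following proposition is in Appendix~\ref{ap:exact}.

\begin{proposition}\label{prop:exact}
Let $|h|\le b$ and $M\ge1$.
\begin{enumerate}
\item[(i)] For $f$ in the domain of $\clA$, with $f$ and $\clA f$ bounded, and with $\hat h_t=\pi_t(h)$,
\begin{align}
\ud\pi_t(f)&=\pi_t(\clA f)\ud t+\big[\pi_t\big((h-\hat h_t)f\big)+(M-1)c_t(f)\big](\ud\hat Z_t-\hat h_t\ud t),\label{eq:KS}\\
\ud\rho_t(f)&=\rho_t(\clA f)\ud t+M^{-1/2}\rho_t(h_tf)\,(\ud\xi_t+\im\ud U_t).\label{eq:zakai}
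\end{align}
\item[(ii)] For $k\le M$ and bounded $f_1,\dots,f_k$,
\begin{equation}\label{eq:rep}
\E\Big[\prod_{j=1}^kf_j(X^j_t)\,\Big|\,\hZ_t\Big]=\frac{\E^U\big[\rho_t(f_1)\cdots\rho_t(f_k)\,\rho_t(1)^{M-k}\big]}{\E^U\big[\rho_t(1)^M\big]} .
\end{equation}
\item[(iii)] Let $k\le\min(2,M)$, $|f_j|\le1$ and $p_t(f_j)=0$. Replace $\E^U$ in~\eqref{eq:rep} by the real part of the average over $N$ independent copies of $U$. For each $\delta>0$ there is a constant $C'$, depending only on $\delta$ and $b^2t$, such that for $N\ge C'$ the error is at most $C'M^{-k/2}N^{-1/2}$ with probability at least $1-\delta$.
\end{enumerate}
\end{proposition}

\begin{remark}
Equation~\eqref{eq:old} is~\eqref{eq:KS} without the term $(M-1)c_t$, so the two agree for $M=1$. For large $M$ the covariance is small, but it is multiplied by $M-1$. Section~\ref{sec:example} shows that its effect can persist as $M\to\infty$.
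\end{remark}

\begin{remark}
After centering $f$ and $h$, part (iii) gives $\pi_t(f)$ to order $(MN)^{-1/2}$ and $(M-1)c_t(f)$ to order $N^{-1/2}$. The constants are not uniform in $t$. On a state space with $d$ points, \eqref{eq:zakai} is a linear equation in $\mathbb C^d$, whereas the Wonham filter for the occupation numbers has $\binom{M+d-1}{d-1}$ components.
\end{remark}

\subsection{Linear-Gaussian case}

Let
\begin{equation}\label{eq:LG}
\ud X_t=AX_t\ud t+Q^{1/2}\ud B_t,\qquad X_0\sim\mathcal N(m_0,\Sigma_0),\quad\Sigma_0\succ0,\qquad h(x)=Hx .
\end{equation}
The prior covariance $S_t$ and the single-agent Kalman covariance $P_t$ start at $\Sigma_0$ and solve
\[
\dot S_t=AS_t+S_tA^\top+Q,\qquad \dot P_t=AP_t+P_tA^\top+Q-P_tH^\top HP_t .
\]
The next result is proved in Appendix~\ref{ap:LG}.

\begin{proposition}\label{prop:LG}
For the model~\eqref{eq:LG} and every $M$, $\pi_t=\mathcal N(m_t,\Sigma_t)$, where
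\[
\ud m_t=Am_t\ud t+P_tH^\top(\ud\hat Z_t-Hm_t\ud t),\qquad\Sigma_t=\Big(1-\frac1M\Big)S_t+\frac1MP_t .
\]
Moreover, $m_t$ is the average of the $M$ Kalman--Bucy estimates computed with known association, and it is the mean of $\pda_t$.
\end{proposition}

The filter of \cite[Prop.~3]{KTCM} uses its estimate of the population covariance in the gain. The Bayes gain uses $P_t$.

\section{Feedback particle filter}\label{sec:fpf}

\subsection{Euclidean setting}

Let the agents solve $\ud X_t=a(X_t)\ud t+g(X_t)\ud B_t$ on $\mathbb R^d$ or on the torus $\mathbb T^d$. Assume that $a$ and $g$ are smooth and bounded with all their derivatives, and that $h$ is bounded.

\newP{Particle dynamics} In It\^o form, a particle evolves as
\begin{equation}\label{eq:fpf}
\ud\bar X_t=a(\bar X_t)\ud t+g(\bar X_t)\ud\bar B_t+K_t(\bar X_t)(\ud\hat Z_t-\bar h_t\ud t)+u_t(\bar X_t)\ud t .
\end{equation}
The initial state $\bar X_0\sim p_0$ and the Wiener process $\bar B$ are independent of each other and of the model. Here $\bpi_t$ is the conditional law of $\bar X_t$ given $\hZ_t$, and $\bar h_t=\bpi_t(h)$. The controls solve, in the sense of distributions,
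\begin{subequations}\label{eq:poisson}
\begin{align}
-\nabla\cdot(\bpi_tK_t)&=\bpi_t\,(h-\bar h_t)+(M-1)c_t,\label{eq:poissonK}\\
\nabla\cdot(\bpi_tu_t)&=\frac1{2M}\sum_{m,n=1}^d\partial_m\partial_n\big(\bpi_tK^m_tK^n_t\big).
\end{align}
\end{subequations}
The input $c_t$ is obtained from~\eqref{eq:rep}. A solution is called \emph{admissible} if $K$ and $u$ are $\hZ_t$-progressive, $\bar X$ is adapted to the filtration of $(\bar X_0,\bar B,\hat Z)$, and $\int_0^t\bpi_s(|K_s|^2+|u_s|)\ud s<\infty$ almost surely for all $t$. The exactness property below is proved in Appendix~\ref{ap:fpf}.

\begin{proposition}\label{prop:fpf}
Under the assumptions of this subsection, for every $M\ge1$, each admissible solution of \eqref{eq:fpf}--\eqref{eq:poisson} satisfies
\[
\bpi_t=\pi_t\quad\text{a.s., for all }t\ge0 .
\]
In particular, \eqref{eq:main} holds with $\bpi_t$ in place of $\pi_t$. On $\mathbb T^d$, an admissible solution exists if $h$ is smooth and $p_0$ has a smooth positive density.
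\end{proposition}

\begin{remark}
For $M=1$, \eqref{eq:poissonK} is the Poisson equation of the classical FPF. As in~\cite{KTCM}, exactness concerns the mean-field process. Convergence of a finite interacting system, and existence for general nonlinear models on $\mathbb R^d$, are not addressed here.
\end{remark}

\subsection{Linear-Gaussian case}

Here the controls are explicit. With $K_t=P_tH^\top$ and $\bar m_t=\E[\bar X_t\mid\hZ_t]$, the filter is
\begin{equation}\label{eq:LGfpf}
\ud\bar X_t=A\bar X_t\ud t+Q^{1/2}\ud\bar B_t+K_t(\ud\hat Z_t-H\bar m_t\ud t)-\frac1{2M}K_tK_t^\top\Sigma_t^{-1}(\bar X_t-\bar m_t)\ud t .
\end{equation}

\begin{proposition}\label{prop:LGfpf}
For the model~\eqref{eq:LG}, equation~\eqref{eq:LGfpf} with $\bar X_0\sim p_0$ has a unique square-integrable strong solution. Its conditional law given $\hZ_t$ is $\pi_t$.
\end{proposition}

The proof is in Appendix~\ref{ap:LG}.

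\section{Example}\label{sec:example}

The two collective filters can be compared in closed form. Take $d=1$, $A=Q=0$ and $H=\Sigma_0=1$, and estimate the population mean $x^*=\frac1M\sum_jX^j$. The exact filter has $M\,\E(m_t-x^*)^2=P_t=1/(1+t)$; see Appendix~\ref{ap:LG}.

With $V_t=1-1/M$, the equations of \cite[Prop.~3]{KTCM} are
\[
\ud m^\circ_t=\Sigma^\circ_t(\ud\hat Z_t-m^\circ_t\ud t),\qquad\dot\Sigma^\circ_t=-(\Sigma^\circ_t)^2/M,
\]
so $\Sigma^\circ_t=M/(M+t)$. The error $v_t=M\,\E(m^\circ_t-x^*)^2$ solves $\dot v=-2\Sigma^\circ v+(\Sigma^\circ)^2$ with $v_0=1$. Hence
\[
v_t=\frac{M}{2M-1}\,\Sigma_t^\circ+\frac{M-1}{2M-1}\,(\Sigma_t^\circ)^{2M}.
\]
The ratio of the two mean-square errors satisfies
\[
\lim_{t\to\infty}\frac{v_t}{P_t}=\frac{M^2}{2M-1}>\frac M2,\qquad
\lim_{M\to\infty}\frac{v_t}{P_t}=\frac{(1+t)(1+e^{-2t})}2>1\quad(t>0).
\]
Since $m_t$ is the mean of $\pda_t$, this gap is present at every switching rate.

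\appendix

\section{Proofs}

The Kallianpur--Striebel formula, the Zakai and Kushner--Stratonovich equations, and the innovation representation are used in their standard forms~\cite{BC}. The K-L divergence is $\sD$, and $\sH^2(\sP,\sQ)=\int(\sqrt{\mathrm d\sP}-\sqrt{\mathrm d\sQ})^2$. Recall that $\|\sP-\sQ\|_{\mathrm{TV}}\le\sH$ and $\sH^2\le\min(2,\sD)$. Also, $\sH^2$ is jointly convex, subadditive over products, and does not increase under measurable maps. In Appendices~\ref{ap:channel}--\ref{ap:limit}, $C$ denotes universal constants.

\subsection{Estimates for one channel}\label{ap:channel}

Theorem~\ref{thm:limit} will be reduced by a change of time to a model with weak signals and a switching rate of order one. Fix a sufficiently small universal $\eps_0\le\frac12$, a horizon $T$, and deterministic measurable functions on $[0,\infty)$ with
\begin{equation}\label{eq:normal}
0\le\lambda_s\le1,\qquad\int_s^t\lambda_v\ud v\ge\frac{t-s}2-2,\qquad0\le\eps_s\le\eps_0,\qquad\eps_s=0\ \text{ for }s>T .
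\end{equation}
For $\phi\ge0$ write $\langle\phi\rangle_t=\int_0^te^{-(t-s)/8}\phi_s\ud s$. Then $\int_0^te^{-(t-s)/4}\langle\phi\rangle_s\ud s\le8\langle\phi\rangle_t$. By~\eqref{eq:normal} and Gronwall's inequality, for $y\ge0$,
\begin{equation}\label{eq:gronwall}
\dot y\le(\tfrac14-\lambda)y+\phi+\langle\phi\rangle\quad\Longrightarrow\quad y_t\le C\big(y_0+\langle\phi\rangle_t\big).
\end{equation}

\begin{lemma}\label{lem:stab}
Let $q^k$ and $\tilde q^k$, $k=1,\dots,M$, solve
\[
\ud q=q\,(\alpha\ud w+\beta\ud s)+\lambda(1-q)\ud s,\qquad q_0=1,
\]
with a common Wiener process $w$ and progressive coefficients $(\alpha^k,\beta^k)$ and $(\tilde\alpha^k,\tilde\beta^k)$, respectively. Assume that all the coefficients satisfy $|\alpha|\le2\eps$ and $|\beta|\le6\eps^2$.
\begin{enumerate}
\item[(i)] Each solution is positive, $\E q_t^8+\E q_t^{-8}\le C$, and $\E(q_t-1)^2\le C\langle\eps^2\rangle_t$.
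\item[(ii)] Put $\delta^k=\sqrt{q^k}-\sqrt{\tilde q^k}$ and $V=\frac1M\sum_k(\delta^k)^2$. Suppose that $\frac1M\sum_kq^k=1$ and that, for a bounded progressive $\nu\ge0$ and all $k$,
\[
|\alpha^k-\tilde\alpha^k|+|\beta^k-\tilde\beta^k|\le\Xi:=6\eps\sqrt V+\nu .
\]
Then $\E V_t\le C\langle\E\nu^2\rangle_t$. If $\nu$ is deterministic, then $\E(\delta^k_t)^2\le C\langle\nu^2\rangle_t$ for each $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Variation of constants shows that $q$ is positive and has finite moments of all positive and negative orders. For $p=\pm8$, convexity gives $pq^{p-1}(1-q)\le1-q^p$. It\^o's formula then yields
\[
\tfrac{\mathrm d}{\mathrm ds}\E q^p\le(C\eps_0^2-\lambda)\E q^p+1,
\]
and~\eqref{eq:gronwall} bounds these moments. Consequently $\frac{\mathrm d}{\mathrm ds}\E(q-1)^2\le-2\lambda\E(q-1)^2+C\eps^2$, and~\eqref{eq:gronwall} applies again.

(ii) The square root satisfies
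\[
\ud\sqrt q=\sqrt q\,\Big(\frac\alpha2\ud w+\Big(\frac\beta2-\frac{\alpha^2}8\Big)\ud s\Big)+\frac\lambda2\Big(\frac1{\sqrt q}-\sqrt q\Big)\ud s .
\]
Subtracting the two equations gives
\[
\ud\delta^k=A^k\ud w+B^k\ud s-\frac\lambda2\Big(1+\frac1{\sqrt{q^k\tilde q^k}}\Big)\delta^k\ud s,\qquad|A^k|+|B^k|\le C\big(\eps|\delta^k|+\sqrt{q^k}\,\Xi\big).
\]
The $q^k$ average to one, so the root mean square over $k$ of $|A^k|+|B^k|$ is at most $C(\eps\sqrt V+\nu)$. Thus the drift of $V$ is at most $(C\eps_0-\lambda)V+C\nu\sqrt V+C\nu^2$. Its quadratic variation grows at rate at most $CV(\eps_0^2V+\nu^2)$. For small $\eps_0$, Young's inequality gives
\[
\tfrac{\mathrm d}{\mathrm ds}\E V\le(\tfrac14-\lambda)\E V+C\E\nu^2,\qquad
\tfrac{\mathrm d}{\mathrm ds}\E V^2\le2(\tfrac14-\lambda)\E V^2+C\E[\nu^2V].
\]
The first inequality proves the first claim.

If $\nu$ is deterministic, the second shows that $y=(\E V^2)^{1/2}$ obeys $\dot y\le(\frac14-\lambda)y+C\nu^2$ wherever $y>0$. Hence $y\le C\langle\nu^2\rangle$. By (i) and Cauchy--Schwarz, $\E[q^k\Xi^2]\le C(\nu^2+\langle\nu^2\rangle)$. Finally
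\[
\tfrac{\mathrm d}{\mathrm ds}\E(\delta^k)^2\le(\tfrac14-\lambda)\E(\delta^k)^2+C\,\E[q^k\Xi^2],
\]
and~\eqref{eq:gronwall} proves the second claim.
\end{proof}

\subsection{The law of the residuals}\label{ap:residual}

The \emph{residuals} of $M$ paths $Z^1,\dots,Z^M$ are the paths $R^i=Z^i-\frac1M\sum_jZ^j$.

\begin{lemma}\label{lem:key}
Assume~\eqref{eq:normal}. Let $\theta^1,\dots,\theta^M$ be i.i.d.\ measurable processes with $\E\theta^k_s=0$ and $|\theta^k_s|\le\eps_s$. Let $\sigma_0$ be uniform, and let each pair of channels swap at rate $\lambda_s/M$. Let
\[
\ud Z^i_s=\theta_s^{\sigma_s(i)}\ud s+\ud W^i_s,
\]
with $\theta$, $\sigma$ and $W$ independent. Denote by $\sP^R_\theta$ the law of the residuals on $[0,T]$ given $\theta$. There is a nonrandom law $\sQ$ such that
\[
\E\,\sH^2(\sP^R_\theta,\sQ)\le C\int_0^T\eps_s^4\ud s .
\]
\end{lemma}

\begin{proof}
Assume $M\ge2$ and, until Step 2, fix $\theta$. All densities are with respect to Wiener measure.

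The label $\sigma_s(i)$ of one channel is a Markov chain that is redrawn uniformly at rate $\lambda_s$. Let $\ell^k_t(z)$ be the density of that channel's path on $[0,t]$, given that its label at time $t$ is $k$. Put $\bar\ell=\frac1M\sum_k\ell^k$, $q^k=\ell^k/\bar\ell$ and $m=\frac1M\sum_k\theta^kq^k$. The Zakai and Wonham equations, with initial values one, are
\begin{align}
\ud\ell^k&=\theta^k\ell^k\ud z+\lambda(\bar\ell-\ell^k)\ud s,\label{eq:ell}\\
\ud q^k&=q^k(\theta^k-m)(\ud z-m\ud s)+\lambda(1-q^k)\ud s.\label{eq:q}
\end{align}
Let $\sQ_\theta$ be the law of one channel on $[0,T]$, which has density $\bar\ell_T$. Let $\sP_\theta$ be the joint law of all the channels on $[0,T]$.

\newP{Step 1. The channels are almost independent} We claim that
\begin{equation}\label{eq:step1}
\sH^2\big(\sP_\theta,\sQ_\theta^{\otimes M}\big)\le C\int_0^T\eps_s^4\ud s .
\end{equation}
For a permutation $\gamma$, let $\gamma^{ij}$ be $\gamma$ with its values at $i$ and $j$ swapped. Let $L^\gamma_t$ be the density of $Z_{[0,t]}$ given $\sigma_t=\gamma$. It solves
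\[
\ud L^\gamma=L^\gamma\sum_i\theta^{\gamma(i)}\ud Z^i+\frac\lambda M\sum_{i<j}\big(L^{\gamma^{ij}}-L^\gamma\big)\ud t .
\]
Compare it with the product density $\Psi^\gamma_t=\prod_i\ell_t^{\gamma(i)}(Z^i)$. Set $\Gamma^\gamma=L^\gamma/\Psi^\gamma$ and $\mathcal E_t=\E\log\Gamma_t^{\sigma_t}$, so that $\mathcal E_0=0$. These densities and their reciprocals have finite moments of all orders, which justifies the calculations below.

The stochastic terms in $\log L^\gamma$ and $\log\Psi^\gamma$ cancel, as do their It\^o corrections. This leaves
\[
\frac{\mathrm d}{\mathrm dt}\log\Gamma^\gamma=\frac\lambda M\sum_{i<j}\Big(\frac{L^{\gamma^{ij}}}{L^\gamma}-1\Big)-\lambda\sum_i\Big(\frac{\bar\ell(Z^i)}{\ell^{\gamma(i)}(Z^i)}-1\Big).
\]
Given $\sigma_t=\gamma$, the process $\sigma$ read backward from $t$ is again an exchange chain with rates $\lambda_s/M$. In particular $Z^i$ has density $\ell_t^{\gamma(i)}$, while $Z$ has density $L_t^\gamma$. Every ratio in the last display thus has conditional mean one. Only the jumps of $\sigma$ contribute to $\dot{\mathcal E}$, and $\log x\le x-1$ gives
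\[
\dot{\mathcal E}_t=\frac{\lambda_t}M\sum_{i<j}\E\log\frac{\Gamma_t^{\sigma_t^{ij}}}{\Gamma_t^{\sigma_t}}
\le\frac{\lambda_t}M\sum_{i<j}\Big(\frac1{M!}\sum_\gamma\int L_t^{\gamma^{ij}}\frac{\Psi_t^\gamma}{\Psi_t^{\gamma^{ij}}}-1\Big).
\]
Replace $\gamma$ by $\gamma^{ij}$ in the inner sum, and use the symmetry of the channels. The result is
\begin{equation}\label{eq:pair}
\dot{\mathcal E}_t\le\frac{\lambda_t(M-1)}2\big(\E[\chi_1\chi_2]-1\big),\qquad
\chi_1=\frac{q_t^{\sigma_t(2)}(Z^1)}{q_t^{\sigma_t(1)}(Z^1)},\quad\chi_2=\frac{q_t^{\sigma_t(1)}(Z^2)}{q_t^{\sigma_t(2)}(Z^2)} .
\end{equation}
The right side involves two channels only.

Condition on $\sigma_t$, and write $k=\sigma_t(1)$, $n=\sigma_t(2)$ and $y^i_s=\sigma_s(i)$. Each $\chi_i$ is a likelihood ratio, so it has mean one. For a deterministic label path $y$, let $G_{kn}(y)$ be the mean of $q^n_t/q^k_t$ when $\ud z_s=\theta^{y_s}_s\ud s+\ud w_s$. Given the whole path of $\sigma$, the channels are independent. Therefore
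\begin{equation}\label{eq:cov}
\E[\chi_1\chi_2\mid\sigma_t]-1=\Cov\big(G_{kn}(y^1),G_{nk}(y^2)\mid\sigma_t\big).
\end{equation}

We next bound the dependence of $G_{kn}$ on the remote past. Suppose that $y$ and $\tilde y$ agree on $(s,t]$, and solve~\eqref{eq:q} for both with the same $w$. The coefficients are $\alpha^j=\theta^j-m$ and $\beta^j=(\theta^j-m)(\theta^y-m)$. Since $|m-\tilde m|\le2\eps\sqrt V$, Lemma~\ref{lem:stab}(ii) applies with $\nu=4\eps^2\mathbf 1_{[0,s]}$. Also
\[
\Big|\frac{q^n}{q^k}-\frac{\tilde q^n}{\tilde q^k}\Big|\le|\delta^n|\,\frac{\sqrt{q^n}+\sqrt{\tilde q^n}}{q^k}+|\delta^k|\,\frac{\tilde q^n\big(\sqrt{q^k}+\sqrt{\tilde q^k}\big)}{q^k\tilde q^k}.
\]
Both fractions on the right are bounded in $L^2$, by Lemma~\ref{lem:stab}(i) and H\"older's inequality. It follows that
\[
|G_{kn}(y)-G_{kn}(\tilde y)|^2\le\omega(s)^2:=C\int_0^se^{-(t-v)/8}\eps_v^4\ud v .
\]

Now reveal $\sigma$ backward from time $t$. Consider the Doob martingales of $G_{kn}(y^1)$ and $G_{nk}(y^2)$. In this filtration each $y^i$ is itself Markov, because it jumps to every other label at rate $\lambda_s/M$ whatever the other channels carry. So the $i$th martingale is an integral against the compensated jumps of $y^i$. Its jump at time $s$ is at most $\omega(s)$ in size, since the values on both sides are averages over paths that agree with $y^i$ on $(s,t]$.

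The labels $y^1$ and $y^2$ jump together only when channels $1$ and $2$ swap with each other, which happens at rate $\lambda_s/M$. The covariance in~\eqref{eq:cov} is the expected covariation of the two martingales. It is thus at most
\[
\frac1M\int_0^t\omega(s)^2\ud s=\frac CM\int_0^t(t-v)e^{-(t-v)/8}\eps_v^4\ud v .
\]
The factor $1/M$ cancels the factor $M-1$ in~\eqref{eq:pair}. Integration in $t$ gives $\mathcal E_t\le C\int_0^T\eps^4\ud s$ for every $t\ge0$.

For $t\ge T$ the signals vanish, so $L^\gamma_t$ and $\Psi^\gamma_t$ depend only on $Z_{[0,T]}$. By convexity, the squared Hellinger distance from $\sP_\theta$ to the law with density $\frac1{M!}\sum_\gamma\Psi^\gamma_t$ is at most $\mathcal E_t$. By~\eqref{eq:ell} and~\eqref{eq:normal}, $\ell^k_t\to\bar\ell_T$ as $t\to\infty$. That density therefore converges to $\prod_i\bar\ell_T(Z^i)$, and Fatou's lemma proves~\eqref{eq:step1}.

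\newP{Step 2. The centered one-channel law is almost deterministic} Put $\bar\theta=\frac1M\sum_k\theta^k$. Subtracting $\int\bar\theta\ud s$ from every channel leaves the residuals unchanged. They therefore have the same law under $\sQ_\theta^{\otimes M}$ and under $\sQ_{\theta-\bar\theta}^{\otimes M}$.

Let $\mathsf p$ be the law of the path $\theta^1$. Consider a channel whose drift follows a hidden path, drawn from $\mathsf p$ at time zero and redrawn at rate $\lambda_s$. Let $\sQ_*$ be the law of this channel. The posterior of the current hidden path $\vartheta$ has a density $q^*_s(\vartheta)$ with respect to $\mathsf p$. It solves~\eqref{eq:q} with $\theta^k$ replaced by $\vartheta$ and $m$ replaced by
\[
m^*_s=\int\vartheta_s\,q_s^*(\vartheta)\,\mathsf p(\mathrm d\vartheta)=\int\vartheta_s\big(q^*_s(\vartheta)-1\big)\,\mathsf p(\mathrm d\vartheta).
\]

Take $z\sim\sQ_*$ independent of $\theta$. Then $w=z-\int m^*\ud s$ is a Wiener process, also after adding $\theta$ to the initial $\sigma$-field. Put $\tilde q^k=q^*(\theta^k)$. Let $q^k$ now solve~\eqref{eq:q} for the signals $\theta^k-\bar\theta$, so that $m=\frac1M\sum_k\theta^k(q^k-1)$. The coefficients in Lemma~\ref{lem:stab} are
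\[
\alpha^k=\theta^k-\bar\theta-m,\qquad\beta^k=\alpha^k(m^*-m),\qquad\tilde\alpha^k=\theta^k-m^*,\qquad\tilde\beta^k=0 .
\]
They obey the required bounds, because $|\bar\theta+m|\le\eps$, $|m^*|\le\eps$ and $|m-m^*|\le3\eps$. Write
\[
m-m^*=\frac1M\sum_k\theta^k(q^k-\tilde q^k)+\zeta,\qquad\zeta=\frac1M\sum_k\theta^k(\tilde q^k-1)-m^* .
\]
Given $z$, the variable $\zeta$ is a centered average of i.i.d.\ terms. By Lemma~\ref{lem:stab}(i),
\[
\E\zeta^2\le C\eps^2\langle\eps^2\rangle/M .
\]
The first sum in $m-m^*$ is at most $\eps\sqrt V(2+\sqrt V)$ in absolute value. Use this when $V\le1$, and use $|m-m^*|\le3\eps$ otherwise. In both cases
\[
|m-m^*|\le3\eps\sqrt V+|\zeta| .
\]
Hence Lemma~\ref{lem:stab}(ii) applies with $\nu=|\bar\theta|+2|\zeta|$, for which $\E\nu^2\le C\eps^2/M$. It gives $\E V\le C\langle\eps^2\rangle/M$, and so $\E(m-m^*)^2\le C\eps^2\langle\eps^2\rangle/M$.

The functionals $m^*$ and $m$ are the drifts of $z$ in its own filtration under $\sQ_*$ and $\sQ_{\theta-\bar\theta}$. Girsanov's theorem and Young's convolution inequality give
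\[
\E\,\sD\big(\sQ_*^{\otimes M}\,\big|\,\sQ_{\theta-\bar\theta}^{\otimes M}\big)=\frac M2\int_0^T\E(m-m^*)^2\ud s\le C\int_0^T\eps^2\langle\eps^2\rangle\ud s\le C\int_0^T\eps^4\ud s .
\]
Let $\sQ$ be the law of the residuals under $\sQ_*^{\otimes M}$. The lemma follows from this bound, \eqref{eq:step1} and the triangle inequality for $\sH$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{ap:limit}

Let $\sP^R_\bX$ be the law of the residuals of~\eqref{eq:obs} on $[0,t]$, given $\bX$. We first show that, for some nonrandom law $\sQ$,
\begin{equation}\label{eq:hell}
\E\,\sH^2(\sP^R_\bX,\sQ)\le C\kappa^2 .
\end{equation}
By convexity we may condition on $\Lambda$ and average the resulting laws $\sQ$. The infinite atoms cut $[0,t]$ into finitely many intervals. Given $\bX$, the increments of the residuals on different intervals are independent. Since $\sH^2$ is subadditive and $\Theta_t$ is additive over these intervals, it suffices to treat the case without infinite atoms.

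\newP{Change of time} Put $r_n=t\wedge\inf\{r\ge0:\Lambda(0,r]\ge n\}$ and $\tau_n=r_{n+1}-r_n$ for $n\ge0$. Only finitely many $\tau_n$ are nonzero. The mass of $\Lambda$ between two points of $[r_n,r_{n+1})$ is less than one, so
\[
\sum_n\tau_n^2\le e\,\Theta_t .
\]
Complete the graph of $r\mapsto\Lambda(0,r]$ by vertical segments at the jumps and a vertical ray at $r=t$. Parametrize its arc from $(r_n,n)$ to $(r_{n+1},n+1)$ as $(r(s),l(s))$, $s\in[2n,2n+2]$. Use $\mathrm ds=\mathrm dl+\mathrm dr/\tau_n$ if $\tau_n>0$, and $\mathrm ds=2\,\mathrm dl$ if $\tau_n=0$. Then $\lambda_s:=l'(s)\in[0,1]$ has integral one over this interval, and $r'(s)\le\tau_n$. Set
\[
\theta^k_s=\sqrt{r'(s)}\,\big(h(X^k_{r(s)})-p_{r(s)}(h)\big),\qquad\eps_s=2b\sqrt{\tau_n}\quad\text{for }s\in[2n,2n+2).
\]
Then $\int\eps^4\ud s=32b^4\sum_n\tau_n^2\le C\kappa^2$. If $\eps$ exceeds $\eps_0$ somewhere, this integral is at least $2\eps_0^4$ and~\eqref{eq:hell} follows from $\sH^2\le2$. Otherwise~\eqref{eq:normal} holds.

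Let $z^i$ be the observations in Lemma~\ref{lem:key}, with the exchange chain run to time $l(s)$. We have $l(s)=\Lambda(0,r(s)]$ for almost every $s$ with $r'(s)>0$. Consequently the formula
\[
Z^i_{r(s)}=\int_0^{r(s)}p_v(h)\ud v+\int_0^s\sqrt{r'(v)}\ud z^i_v
\]
produces processes with the law~\eqref{eq:obs} given $\bX$. The same deterministic affine map is applied to every channel. The residuals of $Z$ are thus a function of those of $z$, and Lemma~\ref{lem:key} gives~\eqref{eq:hell}.

\newP{From residuals to posteriors} The $\sigma$-field $\clZ_t$ is generated by $\hat Z$ and $R$. These are independent given $\bX$, because $\hat Z$ does not involve $\sigma$ and the average of the $W^i$ is independent of their residuals. Let $\sP$ be the law of $(\bX,\hat Z,R)$. Let $\tilde\sP$ be the product of the law of $(\bX,\hat Z)$ with $\sQ$. Then $\sH^2(\sP,\tilde\sP)$ equals the left side of~\eqref{eq:hell}.

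Under $\tilde\sP$, the conditional law of $\bX$ given $(\hat Z,R)$ is $\sP(\bX\in\cdot\mid\hZ_t)$. The left side of~\eqref{eq:tv} is therefore at most $2\|\sP-\tilde\sP\|_{\mathrm{TV}}\le C\kappa$.

For~\eqref{eq:main}, put $D=\mu_t(f)-\pi_t(f)$ and $\phi(\hat Z,R)=\sgn\E[D\mid\clZ_t]$. Then $\int D\phi\ud\tilde\sP=0$, and $D$ has the same law under both measures. By Cauchy--Schwarz,
\[
\E\big|\E[D\mid\clZ_t]\big|=\int D\phi\,(\mathrm d\sP-\mathrm d\tilde\sP)\le2\,\sH(\sP,\tilde\sP)\,(\E D^2)^{1/2}.
\]
Finally, $\E D^2\le\Var\mu_t(f)=\Var f(X_t)/M$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{ap:lower}

Put $F=M^{-1/2}\sum_j\big((X^j)^2-\frac23\big)$ and $\eta=M^{-1/2}\sum_jX^j$. Bayes' formula gives $\E[F\mid\hZ_t]=\psi_M(\sqrt M\hat Z_t)$, where
\[
\psi_M(x)=\frac{\E\big[Fe^{x\eta-t\eta^2/2}\big]}{\E\big[e^{x\eta-t\eta^2/2}\big]} .
\]
The pair $(F,\eta)$ converges in law to a pair of independent centered Gaussians. The exponential is at most $e^{x^2/2t}$, and $F$ is bounded in $L^2$. Hence $\psi_M\to0$ locally uniformly. Since $\sqrt M\hat Z_t$ is tight, $\E[F\mid\hZ_t]\to0$ in probability, and then in $L^1$ by the $L^2$ bound.

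The sum of the squared grid increments of all the channels is $\clZ_t$-measurable. After reindexing the noise by agents, it equals $\sum_jY_j$ with i.i.d.\ terms
\[
Y_j=\sum_{n=1}^{t/\Delta}\big(\Delta\,X^j+\sqrt\Delta\,N_{jn}\big)^2,
\]
where the $N_{jn}$ are independent standard Gaussians, independent of $\bX$. With $\Theta=t\Delta\ge\Delta^2$,
\[
\Cov\big((X^1)^2,Y_1\big)=\tfrac29\Theta,\qquad\Var Y_1=\tfrac29\Theta^2+2\Theta+\tfrac83\Theta\Delta\le C(\Theta+\Theta^2).
\]
Let $\phi=\sgn\sum_j(Y_j-\E Y_j)$. The central limit theorem and uniform integrability give
\[
\E[F\phi]\to\sqrt{\frac2\pi}\;\frac{2\Theta/9}{\sqrt{\Var Y_1}}\ge2c\min(1,\sqrt\Theta).
\]
For any integrable $\hZ_t$-measurable $G$, Jensen's inequality gives $\E|\pi_t(f)-G|\le\E|\pda_t(f)-G|$. Therefore
\[
2\sqrt M\,\E|\pda_t(f)-G|\ge\E\big|\E[F\mid\clZ_t]-\E[F\mid\hZ_t]\big|\ge\E[F\phi]-\E\big|\E[F\mid\hZ_t]\big| ,
\]
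and the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:ext}}\label{ap:ext}

The last part of Appendix~\ref{ap:limit} uses neither the bound on $h$ nor the dynamics of $\sigma$. It suffices to check~\eqref{eq:hell}.

(i) Clip $h$ to $[-b,b]$. Given $\bX$ and $\sigma$, the K-L divergence between the original and the clipped observations is $\frac12\sum_j\int_0^t(|h(X^j_s)|-b)_+^2\ud s$. Combine this with~\eqref{eq:hell} for the clipped sensor, using convexity and the triangle inequality. In the Gaussian case, $\E(|h(X_s)|-b)_+^2\le C'e^{-c'b^2}$ on $[0,t]$. Choose $c'b^2=\log(e+M/\Theta_t)$.

(ii) Condition on $\bX$. The processes $Y^i=Z^i-\int\mu_s(h)\ud s$ have the same residuals as $Z$. Their drift vector $d_s(\sigma_s)$ is bounded and has mean zero under the uniform law. By exponential ergodicity,
\[
\big|\E[d_v(\sigma_v)\mid\sigma_s]\big|\le C'e^{-c'\lambda(v-s)},\qquad s\le v .
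\]
The martingale $s\mapsto\E[d_v(\sigma_v)\mid Y_{[0,s]}]$ starts at zero. Its integrand against the innovation is the conditional covariance of $\E[d_v(\sigma_v)\mid\sigma_s]$ and $d_s(\sigma_s)$. Hence $\E\big|\E[d_v(\sigma_v)\mid Y_{[0,v]}]\big|^2\le C'/\lambda$. By Girsanov's theorem, the K-L divergence of the law of $Y$ from Wiener measure is at most $C't/\lambda$. Take for $\sQ$ the law of the residuals under Wiener measure. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{ap:exact}

(i) Apply the Kushner--Stratonovich equation to the joint state and the observation $\sqrt M\hat Z$. The coefficient of $\ud\hat Z_t-\hat h_t\ud t$ is $\sum_j\Cov(f(X^1_t),h(X^j_t)\mid\hZ_t)$. Exchangeability gives~\eqref{eq:KS}. The process $\xi+\im U$ has quadratic variation $t-t=0$, so the exponential in $\rho_t$ has no It\^o correction. The product rule and averaging over $X$ give~\eqref{eq:zakai}.

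(ii) We have $\ud\xi_s=\eta_s\ud s+\ud\hat W_s$, with $\eta_s=M^{-1/2}\sum_jh_s(X^j_s)$. The Kallianpur--Striebel weight is
\[
\exp\Big(\int_0^t\eta\ud\xi-\frac12\int_0^t\eta^2\ud s\Big)=\E^U\exp\Big(\int_0^t\eta\,(\ud\xi+\im\ud U)\Big).
\]
The exponential on the right is a product over the agents, and its modulus is integrable over their prior law. Averaging over that law first gives~\eqref{eq:rep}.

(iii) In this part, constants depend on $b^2t$. Put $J=\int_0^th_s(X_s)\ud\xi_s$, $J'=\int_0^th_s(X_s)\ud U_s$ and $Y=\E^Xe^{5|J|}$. Given the copy $X$, the variable $J$ is the sum of two independent terms. One is a centered Gaussian of variance at most $4b^2t$. The other is $M^{-1/2}$ times a sum of $M$ centered i.i.d.\ variables bounded by $4b^2t$. Hoeffding's lemma gives $\E Y\le C$.

Since $\E^XJ=0$, we have $|\rho_t(1)|\le\E^Xe^{J/\sqrt M}\le1+Y/M$. Hence $|\rho_t(1)|^n\le e^Y$ for $0\le n\le M$. Since $p_t(f_j)=0$,
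\[
|\rho_t(f_j)|\le M^{-1/2}\,\E^X\big[(|J|+|J'|)e^{|J|}\big],\qquad\text{so}\qquad\E^U|\rho_t(f_j)|^4\le CY/M^2 .
\]
The denominator in~\eqref{eq:rep} is the prior mean of the Kallianpur--Striebel weight. By Jensen's inequality it is at least $\exp(-\frac12\int_0^t\Var h(X_s)\ud s)\ge e^{-b^2t/2}$.

Condition on $\hat Z$, on the event $Y\le2\E Y/\delta$. Samples of the numerator have second moment at most $C'M^{-k}$, and samples of the denominator are bounded by $C'$. By Chebyshev's inequality, the two sampling errors are at most $C'M^{-k/2}N^{-1/2}$ and $C'N^{-1/2}$, except with probability $\delta/2$. For large enough $N$, independently of $M$, the sampled denominator is then at least half its mean. The bound on the ratio follows. \qed

\subsection{Proof of Propositions~\ref{prop:LG} and~\ref{prop:LGfpf}}\label{ap:LG}

Let $x^*_t=\frac1M\sum_jX^j_t$. The pair $(x^*,\hat Z)$ follows the single-agent model with all covariances divided by $M$. The Kalman--Bucy theorem shows that $x^*_t$ has conditional law $\mathcal N(m_t,P_t/M)$ given $\hZ_t$, with gain $P_tH^\top$. The centered Gaussian vector $X^1_t-x^*_t$ has covariance $(1-1/M)S_t$. It is uncorrelated with $(x^*,\hat Z)$, and hence independent of it. This gives $\pi_t=\mathcal N(m_t,\Sigma_t)$.

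With known association, the $M$ Kalman--Bucy filters share the gain $P_tH^\top$. Their average solves the equation for $m_t$. Thus $\E[x^*_t\mid\clZ_t,\sigma]=m_t$. As $m_t$ is $\hZ_t$-measurable, it also equals $\E[x^*_t\mid\clZ_t]$.

In~\eqref{eq:LGfpf}, conditioning on $\hZ_t$ shows that $\bar m$ solves the equation for $m$, so $\bar m=m$. The difference $Y=\bar X-m$ then solves
\[
\ud Y_t=F_tY_t\ud t+Q^{1/2}\ud\bar B_t,\qquad F_t=A-\tfrac1{2M}K_tK_t^\top\Sigma_t^{-1}.
\]
Here $\Sigma_t\succ0$ because $\Sigma_0\succ0$. This equation defines a centered Gaussian process independent of $\hat Z$, and $m+Y$ conversely solves~\eqref{eq:LGfpf}. The covariance of $Y$ solves the linear equation $\dot\Sigma=F\Sigma+\Sigma F^\top+Q$. So does $\Sigma_t$, because
\[
\dot\Sigma_t=A\Sigma_t+\Sigma_tA^\top+Q-K_tK_t^\top/M .
\]
The initial values agree, so the two covariances coincide. \qed

\subsection{Proof of Proposition~\ref{prop:fpf}}\label{ap:fpf}

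Let $f$ be smooth with compact support. Apply It\^o's formula, with $\mathrm d[\hat Z]_t=\mathrm dt/M$. Stop when the integral in the definition of admissibility reaches $n$, condition on $\hat Z$, and let $n\to\infty$. This gives
\begin{equation}\label{eq:FP}
\ud\bpi_t(f)=\bpi_t\Big(\clA f+u_t\cdot\nabla f+\frac1{2M}K_t^\top\nabla^2f\,K_t\Big)\ud t+\bpi_t(K_t\cdot\nabla f)(\ud\hat Z_t-\bar h_t\ud t).
\end{equation}
Define $\Phi_t(\nu,f)=\nu(hf)-\nu(h)\nu(f)+(M-1)c_t(f)$. By~\eqref{eq:poisson} and~\eqref{eq:KS}, both $\nu=\bpi$ and $\nu=\pi$ solve
\[
\ud\nu_t(f)=\nu_t(\clA f)\ud t+\Phi_t(\nu_t,f)\big(\ud\hat Z_t-\nu_t(h)\ud t\big),\qquad\nu_0=p_0 .
\]
A cutoff extends this equation to functions that are bounded with all their derivatives. The semigroup $T_t$ of $X$ preserves that class. Testing with $T_{t-s}f$ yields
\[
\nu_t(f)=p_t(f)+\int_0^t\Phi_s(\nu_s,T_{t-s}f)\big(\ud I_s+(\pi_s(h)-\nu_s(h))\ud s\big),
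\]
where $I=\hat Z-\int\hat h\ud s$ and $\sqrt MI$ is a $\hZ_t$-Wiener process.

Let $D_t=\sup\E|\bpi_t(f)-\pi_t(f)|^2$, the supremum being over deterministic Borel $f$ with $|f|\le1$. By approximation, smooth compactly supported $f$ give the same supremum. For $|f|\le1$, $\Phi_s(\nu,f)$ is bounded, and it is Lipschitz in $(\nu(hf),\nu(h),\nu(f))$. It\^o's isometry gives $D_t\le C'\int_0^tD_s\ud s$ on bounded intervals. Hence $D\equiv0$.

\newP{Existence on the torus} The unnormalized joint posterior density is
\[
\exp\Big(\hat Z_t\sum_jh(x^j)\Big)\,v_t(x),
\]
where $v$ solves the pathwise Zakai equation with $v_0=p_0^{\otimes M}$. This is a linear, possibly degenerate, parabolic equation. Its coefficients are smooth in $x$, with all spatial derivatives continuous in $t$. By the Feynman--Kac formula, $v$ is positive and has the same regularity. So $\pi_t$ and $c_t$ have smooth densities, continuous in $t$ with all spatial derivatives, and $\pi_t>0$.

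Solve the uniformly elliptic equation~\eqref{eq:poissonK}, with $\pi_t$ in place of $\bpi_t$, for a gradient field $K_t$. This is possible because the right side integrates to zero. Put
\[
u_t=\frac1{2M\pi_t}\nabla\cdot(\pi_tK_tK_t^\top).
\]
Both fields are adapted and smooth, with derivatives locally bounded in $t$. With these fields, and with $\hat h$ in place of $\bar h$, equation~\eqref{eq:fpf} has a unique global strong solution. Its conditional law and $\pi$ both solve the linear equation~\eqref{eq:FP}, driven by $I$.

We use the following consequence of the superposition principle \cite[Theorem~1.3 and Section~1.6]{LSZ}. If the progressive coefficients of an SDE with common noise are bounded and uniformly Lipschitz in space, its stochastic Fokker--Planck equation has at most one continuous adapted probability-valued solution with a given initial law. To apply it, embed the torus in $\mathbb R^{2d}$, extend the coefficients smoothly, and stop when the $C^2$ norms of $K$ and $u$ reach $n$. Letting $n\to\infty$ shows that the conditional law is $\pi_t$. The process therefore solves \eqref{eq:fpf}--\eqref{eq:poisson}, and it is admissible. \qed

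\end{document}
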